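# When Is the Number of Local Maxima Enough to Compute Them: The Role of Local Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosheleva, Ceberio, and Kreinovich proved that, on a computable compact set, the local maxima of a computable function can be located once their number is known. We strengthen this theorem and determine its limits. On every effectively locally compact space, one algorithm lists each local maximum exactly once, without knowing their number, provided that they do not accumulate. It also handles local Pareto maxima. For the converse, fix $m\ge1$ and consider black-box algorithms for functions with exactly $m$ local maxima. On a computable complete length space, such an algorithm exists if and only if the space is effectively locally compact. On a connected, locally connected, complete separable metric space, it exists relative to some oracle if and only if the space is locally compact. On the same spaces, if the program may depend on the function, the exact condition is $\sigma$-compactness.

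## 1 Locating Local Maxima: How Far Can We Go?

**Why compact domains are not enough.** Spectral lines and modes of probability densities are local maxima. Their natural domain is often unbounded. When the unknown is a shape or a control, the domain is infinite-dimensional. There may also be several criteria instead of one.

**What is known.** A unique global maximum on a computable compact set can be computed; see [6, 13]. Kosheleva, Ceberio, and Kreinovich [5] showed that, on such a set, all local maxima can be computed from their number. They also showed that two candidates for this number do not suffice. Related work locates local extrema under interval uncertainty [11], and uses a bound on the number of extrema to help find roots [8]. We know of no earlier description of the spaces on which the theorem of [5] holds.

**Questions answered in this paper.** Does the algorithm need compactness, a single criterion, or a finite number of maxima? Proposition 1 removes all three assumptions, by adapting the test used in [5].

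The harder question is whether a different algorithm could work on still more spaces. Propositions 2 and 3, our main contribution, show that it cannot, within the classes of complete length spaces and of connected, locally connected complete spaces. Proposition 4 determines, in the latter class, when the maxima can be noncomputable relative to the input.

## 2 Spaces, Functions, and Algorithms: Definitions

**Spaces.** A *space* is a complete metric space $(X,d)$ with a dense sequence of *basic points* $x_1,x_2,\ldots$ It is *computable* if $d(x_i,x_j)$ can be computed from $i$ and $j$. To compute a point means to produce, for each $n$, a basic point within $2^{-n}$ of it.

A *basic ball* is an open ball $B(x_i,r)$ with rational $r>0$. We put $\overline B(x,r)=\{y:d(x,y)\le r\}$. A ball with center $x$ and radius $r$ is *formally inside* $B(c,R)$ if $d(x,c)+r<R$. An *$\varepsilon$-net* for a set $K$ is a finite set of basic points such that every point of $K$ is within $\varepsilon$ of one of them.

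A *length space* is a space in which $d(x,y)$ is the infimum of the lengths of paths from $x$ to $y$. Examples are separable Banach spaces, their closed convex subsets, and complete connected Riemannian manifolds.

**Effective local compactness.** A computable space is *effectively locally compact* if:

- it is covered by a computable sequence of basic balls $B(c_l,R_l)$, and
- given $l$ and $n$, we can compute a $2^{-n}$-net for $\overline B(c_l,R_l)$.

These closed balls are then compact. The computable compact sets of [5] and all the spaces $\mathbb R^k$ qualify. See [9] for a comparison of definitions.

**Functions.** A *name* of a continuous function $f:X\to\mathbb R$ is a sequence of pairs $(B,I)$, where $B$ is a basic ball, $I$ is a rational open interval, and $f(B)\subseteq I$. Every point must lie in listed balls with arbitrarily short intervals. A function that is computable in the sense of [5] has a computable name.

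A 1-Lipschitz function can also be given by a *value oracle*. This answers a query $(i,k)$ with a rational $v$ such that $|f(x_i)-v|<2^{-k}$. From a value oracle we can compute a name.

**Several criteria.** A *closed preorder* is a reflexive, transitive relation $\preceq$ that is closed in $X\times X$. Its *name* lists products of basic balls whose union is the complement of the relation. A point $M$ is a *local maximum* if it has a neighborhood in which $M\preceq y$ implies $y\preceq M$.

From names of $f_1,\ldots,f_k$ we can compute a name of the preorder "$f_j(x)\le f_j(y)$ for all $j$". Its local maxima are the local Pareto maxima. For $k=1$, they are the usual, non-strict, local maxima.

**The problem.** An algorithm *solves $P_m$ on $X$* if, given $n$ and any name of any continuous function with exactly $m$ local maxima, it returns $m$ basic points such that each local maximum is within $2^{-n}$ of a returned point, and vice versa.

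*Comment.* This is the usual black-box model of computable analysis [13]. The algorithm sees only a name, and it must be correct on noncomputable inputs too. The algorithm of [5] uses its input in this way. Our negative results refer to this model.

## 3 Main Results

**Proposition 1.** *Let $X$ be effectively locally compact. There is an algorithm that:*

- *given a name of a closed preorder whose local maxima have no accumulation point in $X$,*
- *starts, one after another, computations of points, so that each local maximum is computed exactly once and no other point is computed.*

*In particular, if the number $m$ of local maxima is finite and given, we can locate all of them.*

*Comment.* This contains the theorem of [5]. The number $m$ is needed only to know when the list is complete.

**Proposition 2.** *Let $X$ be a computable length space with more than one point, and let $m\ge1$. The following are equivalent:*

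(a) *$X$ is effectively locally compact;*

(b) *some algorithm solves $P_m$ on $X$;*

(c) *some algorithm solves $P_m$ for 1-Lipschitz functions given by value oracles;*

(d) *given positive rationals $R$ and $r$, we can compute an $r$-net for $\overline B(x_1,R)$.*

*Comment.* Thus even an algorithm for functions with one local maximum can be converted into an algorithm that builds nets for all balls. The equivalence of (a) and (d) is an effective form of part of the Hopf–Rinow theorem [1].

For the next two results we need neither a length metric nor computability of $X$. An *oracle* is a fixed infinite bit sequence. It may depend on $X$, but not on the input function.

**Proposition 3.** *Let $X$ be a connected, locally connected space with more than one point, and let $m\ge1$. Then $P_m$ is solvable on $X$ with some oracle if and only if $X$ is locally compact.*

**Proposition 4.** *For the same $X$ and $m$, the following are equivalent:*

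- *there is an oracle $Z$ such that, for every name of a continuous function with exactly $m$ local maxima, these maxima are computable from $Z$ and this name, by a program that may depend on the name;*
- *$X$ is $\sigma$-compact, i.e., a countable union of compact sets.*

*Comment 1.* There are therefore three cases, and all of them occur:

- On $\mathbb R^k$, one program finds the maxima.
- On countably many unit segments glued at one end, with the path metric, each input has its own program, but no program serves all inputs.
- On an infinite-dimensional separable Banach space, no oracle makes the maxima always computable from the input, even for $m=1$.

*Comment 2.* Some assumption such as local connectedness is needed. If $X$ contains a Cantor set that is both open and closed, every continuous function has infinitely many local maxima. Then $P_m$ is vacuous, whatever the rest of $X$ is.

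## 4 Proof of Proposition 1

**Traps.** Let $L$ be the set of local maxima. Call a basic ball $B(x_i,r)$ a *trap* if it is formally inside some $B(c_l,R_l)$, and no $y$ with $d(y,x_i)=r$ satisfies $x_i\preceq y$. This is a version of the comparison between a center and a surrounding shell used in [5].

**Every trap contains a local maximum.** The set $K=\{y\in\overline B(x_i,r):x_i\preceq y\}$ is nonempty and compact. Every chain in $K$ has an upper bound in $K$, by the finite intersection property. So $K$ has a maximal element $M$, by Zorn's lemma (this argument is classical [12]).

The point $M$ lies in the open ball. If $y$ lies in this ball and $M\preceq y$, then $y\in K$, so $y\preceq M$. Thus $M\in L$.

**Every local maximum lies in arbitrarily small traps.** Let $M\in L$. Take an open neighborhood $U$ that witnesses its maximality and contains no other point of $L$. If $y\in U$ and $M\preceq y$, then $y\preceq M$. By transitivity, $U$ also witnesses the maximality of $y$. Hence $y=M$.

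For small rational $r$, the shell $\{y:r/2\le d(y,M)\le2r\}$ is a compact subset of $U$, and none of its points satisfies $M\preceq y$. Since $\preceq$ is closed, this remains true with $M$ replaced by any sufficiently close $x_i$. For small $r$ and such $x_i$, the ball $B(x_i,r)$ is a trap containing $M$.

**We can enumerate the traps.** Suppose that $B(x_i,r)$ is formally inside $B(c_l,R_l)$. We can enumerate basic balls whose union is
$$G=\{y: d(y,x_i)\ne r\ \text{ or }\ x_i\not\preceq y\}.$$
The ball is a trap exactly when $G=X$, or equivalently when $G\supseteq\overline B(c_l,R_l)$.

Let $N_j$ be the $2^{-j}$-net for this closed ball. Call a sequence $z_1\in N_1,\ldots,z_n\in N_n$ *settled* if, for some $j$, either $d(z_j,z_{j+1})>2^{1-j}$, or $\overline B(z_j,2^{-j})$ is formally inside an enumerated ball. This property is semidecidable.

If all sequences of some length are settled, then $G\supseteq\overline B(c_l,R_l)$. Conversely, let $G=X$. Then every infinite sequence has a settled initial segment, by completeness. By König's lemma, all sequences of some length are settled.

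**The algorithm and its correctness.** For each enumerated trap, search for a trap formally inside it with at most half the radius, and repeat. The searches succeed by the facts above. Since $L$ is closed, the centers converge to a point of $L$ in the initial trap.

This gives points $M_1,M_2,\ldots$ of $L$. Every point of $L$ occurs, because some trap contains no other point of $L$. Start to output $M_n$ when $d(M_n,M_j)>0$ has been verified for all $j<n$. Each point of $L$ is then output exactly once. The proposition is proved.

## 5 Proof of Proposition 2

**Auxiliary results: cones.** Let $\rho$ be a metric that defines the topology of $X$. We say that $\rho$ *allows descent* if, for every $x$ and $t>0$, there is $c>0$ with the following property: whenever $d(x,z)>t$, some $x'$ satisfies
$$d(x,x')=t,\qquad \rho(x',z)\le\rho(x,z)-c.$$
In a length space, $\rho=d$ allows descent with $c=t/2$: follow an almost shortest path. We state the next two lemmas for any such $\rho$, since we will need them again.

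A *cone* with *apex* $z$ is a function $x\mapsto a-\lambda\rho(x,z)$ with $\lambda\ge1/4$.

**Lemma 1.** *Let a real-valued function $g$ be the supremum of a family of cones, and let $x$ be a local maximum of $g$. If the values at $x$ of a sequence of these cones tend to $g(x)$, then their apexes tend to $x$.*

*Proof.* Otherwise, for some $t>0$, infinitely many apexes lie outside $\overline B(x,t)$, while $g\le g(x)$ on this ball. Each of these cones exceeds its value at $x$ by at least $c/4$ somewhere in the ball. This is a contradiction. ∎

For a finite nonempty set $S$, put $f_S(x)=-\rho(x,S)/4$. By Lemma 1, its local maxima are exactly the points of $S$. The next lemma moves one of them along a path.

**Lemma 2.** *Let $A$ be finite, let $q\notin A$, and let $\gamma:[0,1]\to X$ be a path from $q$ to $y$. For $\varepsilon>0$ and $\lambda\ge1$, put*
$$h(x)=\max_{0\le t\le1}\bigl(\varepsilon t-\lambda\rho(x,\gamma(t))\bigr),\qquad g=\max(f_{A\cup\{q\}},h).$$
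*If $h<0$ on $A$, then $y\notin A$, and the set of local maxima of $g$ is $A\cup\{y\}$.*

*Proof.* We have $g\le\varepsilon=h(y)$, so $y$ is a maximum and $y\notin A$. Near each $a\in A$, we have $g\le0=g(a)$.

Let $x\notin A$ be a local maximum. Some cone attains the value $g(x)$, so by Lemma 1, $x=\gamma(t)$ and $g(x)=\varepsilon t$ for some $t$. (The cone of $f_{A\cup\{q\}}$ with apex $q$ gives $t=0$.) For $t'>t$, we have $g(\gamma(t'))\ge\varepsilon t'>g(x)$. Hence $t=1$. ∎

**What we need to prove.** The implications (d)⇒(a) and (b)⇒(c) are immediate, and (a)⇒(b) follows from Proposition 1. We assume (c) and prove (d), with $\rho=d$.

The idea is that, before the algorithm announces a maximum at $z$, it must inspect a point near every long path leaving $z$. Otherwise we could move the maximum along that path. Following the inspected points will lead us everywhere.

**Records of runs.** The space is infinite. Fix $m$ basic points and a rational $s>0$ such that their mutual distances exceed $2s$. For every $q\in X$, at least $m-1$ of them are farther than $s$ from $q$. We may assume $r\le s$. Choose $n$ with $2^{1-n}<r$.

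A *record* consists of:

- a set $A$ of $m-1$ of the fixed points;
- a halting run of the algorithm at accuracy $2^{-n}$, with its queries $(i,k)$ and rational answers $v$ (we may assume that no query is repeated);
- a rational $\eta\in(0,s/4)$.

We can enumerate all records. The *margin* $\mu(q)$ of a record at $q$ is the least of the numbers
$$1,\qquad d(q,a)-s\ \ (a\in A),\qquad 2^{-k}-|f_{A\cup\{q\}}(x_i)-v|\ \ \text{(over all queries)}.$$
It is continuous in $q$ and computable at basic points. Every $q$ has a record with $\mu(q)>2\eta$: choose a suitable $A$, run the algorithm on $f_{A\cup\{q\}}$, and take $\eta$ small.

For a basic point $z$, go through the records, computing $\mu(z)$ with error less than $\eta/2$. Select the first record for which the result exceeds $3\eta/2$, and write $\eta(z)$ for its $\eta$. The selected record has $\mu(z)>\eta(z)$.

Any record with $\mu(z)>2\eta$ passes this test. So, near each $q\in X$, only finitely many records are selected. Consequently:
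$$\text{every point of $X$ has a neighborhood on which $\eta(z)$ has a positive lower bound.}\tag{1}$$

Let $F(z)$ consist of $A$ and the queried points of the selected record. By approximating distances, compute a subset $C(z)\subseteq F(z)$ that contains every $b\in F(z)$ with $d(z,b)>2\eta(z)$, and only points with $d(z,b)>\eta(z)$.

**Inspected points give progress toward every distant point.** We claim that
$$\text{if } d(z,y)>r,\ \text{ then some } b\in C(z) \text{ satisfies }\ d(b,y)\le d(z,y)-\tfrac12d(z,b).\tag{2}$$

Write $\eta=\eta(z)$, and take a path $\gamma$ from $z$ to $y$ of length less than $d(z,y)+\eta$. Suppose that every $b\in F(z)$ is at distance at least $d(b,z)/4-\eta/2$ from this path.

Put $f=f_{A\cup\{z\}}$, and form $h$ and $g$ as in Lemma 2, with $q=z$, $\varepsilon=\eta/2$, and $\lambda=1$. For $b\in F(z)$, we have
$$h(b)\le\eta-d(b,z)/4\le f(b)+\eta.$$
The first inequality gives $h<0$ on $A$, since $d(a,z)>s>4\eta$. So $g$ is 1-Lipschitz and has exactly the $m$ local maxima $A\cup\{y\}$.

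The second inequality gives $f\le g\le f+\eta$ at all queried points. As $\mu(z)>\eta$, the recorded answers are valid for both $f$ and $g$. The recorded output is therefore correct for both. So $z$ is within $2^{1-n}<r$ of $A\cup\{y\}$, which is false.

Hence some $b\in F(z)$ and some point $w$ on $\gamma$ satisfy $d(b,w)<d(b,z)/4-\eta/2$. In particular, $d(b,z)>2\eta$, so $b\in C(z)$. Also $d(z,w)+d(w,y)<d(z,y)+\eta$, so
$$
\begin{aligned}
d(b,y)&<d(b,w)+d(z,y)+\eta-d(z,w)\\
&\le2d(b,w)+d(z,y)+\eta-d(z,b)\\
&<d(z,y)-\tfrac12d(z,b).
\end{aligned}
$$
This proves (2).

**The algorithm for nets.** Consider chains $z_0=x_1,z_1,\ldots,z_k$ with $z_{j+1}\in C(z_j)$. The length of a chain is $\sum_j d(z_j,z_{j+1})$. Build the tree of chains level by level. Using approximate lengths, keep every chain of length at most $2R$, and only chains of length less than $2R+1$. When a level is empty, return all points that occur in the tree.

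**This algorithm stops.** The tree is finitely branching. An infinite branch would have finite length, so its points would converge. But $d(z_j,z_{j+1})>\eta(z_j)$, which contradicts (1). By König's lemma, the tree is finite.

**This algorithm is correct.** Let $d(x_1,y)\le R$. Starting at $x_1$, apply (2) as long as the current point is farther than $r$ from $y$. Summing the inequalities shows that the chain always has length at most $2R$. It therefore stays in the finite tree, and ends within $r$ of $y$. The proposition is proved.

## 6 Proof of Proposition 3

**What we need to prove.** If $X$ is locally compact, put its distances, a suitable cover, and the corresponding nets into an oracle. Proposition 1 then applies relative to this oracle. It remains to prove the converse.

We use the Mazurkiewicz–Moore–Menger theorem: in a locally connected complete metric space, every connected open set is path connected [7, §50].

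**A substitute for the length metric.** The following construction uses the idea of Whitney's size functions [14].

**Lemma 3.** *$X$ has a complete metric $\rho$ that defines its topology and allows descent.*

*Proof.* For the image $K$ of a path, put
$$w(K)=\operatorname{diam}K+\sum_{i\ge1}2^{-i}\Bigl(\max_{y\in K}d(y,x_i)-\min_{y\in K}d(y,x_i)\Bigr).$$
Then $\operatorname{diam}K\le w(K)\le2\operatorname{diam}K$, and $w$ is subadditive on intersecting sets. Let $\rho(x,z)$ be the infimum of $w$ over paths from $x$ to $z$. This is a metric with $\rho\ge d$. By local path connectedness it defines the same topology, and so it is complete.

Given $x$ and $t$, choose $i$ with $d(x,x_i)<t/3$, and put $c=2^{-i}t/6$. If $d(x,z)>t$, take a path from $x$ to $z$ with $w<\rho(x,z)+c$. Let $x'$ be its last point at $d$-distance $t$ from $x$.

Removing the part before $x'$ raises the minimum of $d(\cdot,x_i)$ from below $t/3$ to above $2t/3$, and increases no term of $w$. So $w$ drops by at least $2c$, and $\rho(x',z)\le\rho(x,z)-c$. ∎

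**How local compactness can fail.** A *ray* is a continuous map $\gamma:[0,\infty)\to X$ such that $\gamma(t_j)$ never converges when $t_j\to\infty$. A sequence of sets is *locally finite* if every point of $X$ has a neighborhood that meets only finitely many of its terms.

The next lemma is a metric analogue of the star–comb lemma for graphs [2]. For earlier constructions of rays in noncompact spaces, see [3].

**Lemma 4.** *If $p$ has no compact neighborhood, then at least one of the following holds:*

(R) *every neighborhood of $p$ contains a ray;*

(S) *there are a point $q$, a number $r>0$, and paths $\gamma_k$ from $q$ to points at distance at least $r$ from $q$, such that every $x\ne q$ has a neighborhood meeting only finitely many $\gamma_k$.*

*Proof.* We first establish one step of the construction.

*Step.* Let $O$ be a connected open set whose $\varepsilon$-neighborhood contains no ray. Let $y_n\in O$ have no subsequence that converges in $X$. Then there is a connected open set $O'$ of diameter at most $\varepsilon$, such that infinitely many $y_n$ can be joined to $O'$ by a locally finite sequence of paths in $O$.

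To prove this, choose closed sets $C_1,C_2,\ldots$ whose interiors cover $X$, with each $C_i$ inside a connected open set $V_i$ of diameter less than $\varepsilon/3$. Join each $y_n$, by a path in $O$, to one fixed point of $O$. At stage $i=1,2,\ldots$, do the following:

- If infinitely many surviving paths meet $C_i$, call $i$ *active*. Keep only these paths, and end each at its first point in $C_i$.
- Otherwise, discard the paths that meet $C_i$.

After stage $i$, a surviving path can meet the interior of $C_j$, for $j\le i$, only if it has been reduced to its starting point $y_n$. Thus any sequence of paths with distinct indices $n$, taken at stages tending to infinity, is locally finite. All choices below use distinct indices.

Some stage is active, since the common endpoint belongs to some $C_i$. If there is a last active stage $i$, take $O'=V_i$ and choose one path at each later stage.

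Otherwise, let $i_1<i_2<\cdots$ be the active stages. Suppose that the sequence $V_{i_k}$ is not locally finite. Then some connected open set $W$ of diameter less than $\varepsilon/3$ meets infinitely many of its terms. Let $O'$ be the union of $W$ and these terms, and choose one path after each of the corresponding stages.

Finally, suppose that the sequence $V_{i_k}$ is locally finite. Choose a path that survives stage $i_{k+1}$, and let $Q_k$ be this path as it was after stage $i_k$. Then $Q_k$ meets both $V_{i_k}$ and $V_{i_{k+1}}$, and the sequence $Q_k$ is locally finite. Travel from $V_{i_k}$ to $V_{i_{k+1}}$ along $Q_k$, and connect consecutive pieces inside the sets $V_{i_k}$. This gives a ray in the $\varepsilon$-neighborhood of $O$, which is excluded. The step is proved.

*Iteration.* Suppose that $B(p,3R)$ contains no ray. Take a connected open neighborhood $O_0$ of $p$ of diameter at most $R$. It contains a noncompact closed ball, and hence a sequence $y_n$ with no convergent subsequence.

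For $j=1,2,\ldots$, apply the step to $O_{j-1}$ with $\varepsilon=2^{-j}R$, obtaining $O_j$. Use the endpoints of the new paths as the next sequence. They have no convergent subsequence, by local finiteness. Each $O_j$ meets $O_{j-1}$, so all these sets lie within $2R$ of $p$, and the step can always be applied. By completeness, the sets $O_j$ shrink to a point $q$.

Choose distinct indices $n_k$ such that $n_k$ survives the first $k$ steps. Follow the $k$ successive paths from $y_{n_k}$ to $O_k$. Continue to $q$ by a final path whose diameter tends to zero as $k\to\infty$. Let $\gamma_k$ be the reversed concatenation.

Given $x\ne q$, choose disjoint neighborhoods of $x$ and $q$. For some $j$, all pieces from steps after $j$ lie in the neighborhood of $q$, and so do almost all final paths. The first $j$ steps contribute locally finite sequences. Hence some neighborhood of $x$ meets only finitely many $\gamma_k$. The points $y_{n_k}$ eventually stay away from $q$, so (S) holds after dropping finitely many paths. ∎

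**What an algorithm would imply.** Suppose that $P_m$ is solvable with an oracle. Let $f,g_1,g_2,\ldots$ be continuous functions with exactly $m$ local maxima each. Assume that, for every $x$ and $\varepsilon>0$, some neighborhood $U$ of $x$ satisfies
$$|g_k-f|<\varepsilon\ \text{ on } U\ \text{ for all large } k.\tag{3}$$

The pairs $(B,I)$ that are valid for $f$ and for all but finitely many $g_k$ form a name of $f$. For a given accuracy, the algorithm reads only a finite part of this name. For all large $k$, this part also begins a name of $g_k$. Hence the distance from each local maximum of $f$ to the local maxima of $g_k$ tends to zero.

We contradict this in both cases of Lemma 4, using the metric $\rho$ of Lemma 3.

**Case (S): the maximum moves along a path.** Choose a set $A$ of $m-1$ points different from $q$, and let $f=f_{A\cup\{q\}}$. Form $h_k$ and $g_k$ as in Lemma 2, from $\gamma_k$, with $\varepsilon=1/k$ and $\lambda=k$.

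Each $x\ne q$ has a neighborhood on which $h_k\to-\infty$ uniformly, so $g_k=f$ near $x$ for all large $k$. Also, $f\le g_k\le1/k$ and $f(q)=0$. Thus (3) holds at every point.

For large $k$, we have $h_k<0$ on $A$. The local maxima of $g_k$ are then the points of $A$ and the far end of $\gamma_k$. They stay away from the local maximum $q$ of $f$, a contradiction.

**Case (R): the maximum escapes along a ray.** Let $\gamma_k$ be a ray within $\rho$-distance $1/k$ of $p$. Put
$$u_k(x)=\sup_{t\ge0}\Bigl(-\frac{e^{-t}}k-\frac{\rho(x,\gamma_k(t))}4\Bigr).$$
Then $u_k\le0$ and $|u_k-f_{\{p\}}|\le1/(4k)$.

The function $u_k$ has no local maximum. Indeed, suppose that $x$ is one, and take $t_j$ for which the values of the cones at $x$ tend to $u_k(x)$. By Lemma 1, $\gamma_k(t_j)\to x$. The $t_j$ are therefore bounded, and a subsequence converges to some $t$. Then $x=\gamma_k(t)$ and $u_k(x)=-e^{-t}/k$. But $u_k(\gamma_k(t'))\ge-e^{-t'}/k>u_k(x)$ for all $t'>t$.

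Choose $m$ points different from $p$. Call one of them $a_0$, and let $A$ consist of the others. Put $f=f_{A\cup\{p\}}$ and
$$g_k=\max\bigl(u_k,\ f_A,\ f(a_0)+1/k-\rho(\cdot,a_0)\bigr),$$
omitting $f_A$ if $A$ is empty. Then $|g_k-f|\le1/k$.

At $a_0$, the last function strictly exceeds the others, so $a_0$ is a local maximum of $g_k$. For large $k$, we have $g_k\le0$, so the points of $A$ are also maxima. There are no others, since a local maximum of $g_k$ is a local maximum of one of the three functions.

Thus the $m$ local maxima of $g_k$ stay away from $p$, again a contradiction. The proposition is proved.

## 7 Proof of Proposition 4

**The $\sigma$-compact case.** Write $X=\bigcup_jK_j$ with each $K_j$ compact. Let $Z$ contain the distances between basic points. For each nonempty set $K_j\cap\overline B(x_i,r)$ with rational $r$, let it also contain a dense sequence in this set, together with the indices that give its finite nets. Relative to $Z$, all these sets are computable compact sets.

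An isolated local maximum is strict, as shown in Section 4. So each of the $m$ local maxima is the unique global maximum on one of these sets. It is therefore computable from $Z$ and the name, by the result on unique maxima recalled in Section 1.

**Otherwise, $X$ contains a closed copy of $\mathbb N^{\mathbb N}$.** This is Hurewicz's theorem [4, Theorem 7.10]. We repeat its construction because we need estimates. Use the metric $\rho$ of Lemma 3.

Let $Y$ consist of the points that have no neighborhood contained in a $\sigma$-compact set. It is closed. By separability, $X\setminus Y$ is contained in a $\sigma$-compact set, so $Y\ne\emptyset$. No closed $\rho$-ball of $Y$ is compact, since otherwise its center would not belong to $Y$. Each such ball therefore contains an infinite sequence whose mutual distances have a positive lower bound.

Number the finite strings $\sigma$ of natural numbers computably, by $\#\sigma=0,1,\ldots$, with prefixes before extensions. Start with $z_\emptyset\in Y$ and $r_\emptyset=1$. Given $z_\sigma$ and $r_\sigma$, choose points $z_{\sigma k}\in Y$ and a rational $e_\sigma>0$ such that
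$$\rho(z_{\sigma k},z_\sigma)\le r_\sigma/2,\qquad \rho(z_{\sigma k},z_{\sigma l})\ge3e_\sigma\ \ (k\ne l),\qquad e_\sigma\le\min(r_\sigma/2,\,2^{-\#\sigma}).$$
Put $r_{\sigma k}=e_\sigma$.

Along any $u\in\mathbb N^{\mathbb N}$, the closed $\rho$-balls with centers $z_\sigma$ and radii $r_\sigma$ are nested and shrink to a point $\iota(u)$. The map $\iota$ is continuous. If $\tau$ is the longest common prefix of distinct $u$ and $v$, then
$$\rho(\iota(u),\iota(v))\ge e_\tau.\tag{4}$$
If $\iota(u_j)$ converges, then by (4) each coordinate of $u_j$ is eventually constant. So the image of $\iota$ is closed.

**A function whose local maxima are the paths of a tree.** Choose nondegenerate closed intervals $J_\sigma\subseteq[1,2]$ of length at most $e_\sigma$. Require that $J_{\sigma0},J_{\sigma1},\ldots$ lie in $J_\sigma$, each strictly to the left of the previous one. Let $\psi(u)$ be the common point of the intervals along $u$.

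Let $T$ be a tree, i.e., a set of strings closed under prefixes. Put $\varphi_T(u)=0$ if $u$ is an infinite path of $T$. Otherwise, put $\varphi_T(u)=-e_\sigma\psi(u)$, where $\sigma$ is the shortest prefix of $u$ outside $T$.

For $u,v,\tau$ as in (4), we have $|\varphi_T(u)-\varphi_T(v)|\le e_\tau$. Indeed:

- if $\tau\notin T$, both values use the same $\sigma$, and $\psi(u),\psi(v)\in J_\tau$;
- if $\tau\in T$, both values lie in $[-e_\tau,0]$, because $e_\sigma\le e_\tau/2$ for every proper extension $\sigma$ of $\tau$.

By (4), the continuous function
$$F_T(x)=\sup_u\bigl(\varphi_T(u)-\rho(x,\iota(u))\bigr)$$
satisfies $F_T(\iota(u))=\varphi_T(u)$. Since $F_T\le0$, each path $u$ of $T$ gives a maximum $\iota(u)$.

By Lemma 1, every local maximum lies in the closed image of $\iota$. If $u$ is not a path of $T$, then increasing a late coordinate of $u$ decreases $\psi$ and preserves $\sigma$. This gives larger values of $F_T$ arbitrarily close to $\iota(u)$. So the local maxima of $F_T$ are exactly the images of the paths of $T$.

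**One oracle serves all trees.** Let $T_n=\{\sigma\in T:\#\sigma<n\}$. At each $u$, the values $\varphi_T(u)$ and $\varphi_{T_n}(u)$ either coincide or both lie in $[-2^{1-n},0]$. Hence $|F_T-F_{T_n}|\le2^{1-n}$.

Let $Z_0$ contain the distances between basic points, the numbers $e_\sigma$, names of the functions $\rho(\cdot,z_\sigma)$, and names of $F_T$ for all finite trees $T$. Then, for every tree $T$, a name of $F_T$ is computable from $Z_0$ and $T$.

Moreover, $u$ is computable from $Z_0$ and $\iota(u)$. After a prefix $\sigma$, its next coordinate is the unique $k$ with $\rho(\iota(u),z_{\sigma k})<2e_\sigma$.

**Conclusion.** Given any oracle $Z$, let $W$ combine $Z$ and $Z_0$. Let $T$ consist of the strings $\sigma$ whose initial entry, if present, is less than $m$, and whose further entries satisfy:

- if $\sigma(i)=t+1$, then the $i$-th machine with oracle $W$ halts at exactly step $t$;
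- if $\sigma(i)=0$, then it does not halt within $|\sigma|$ steps.

This tree is computable from $W$. It has exactly $m$ paths, and each of them solves the halting problem relative to $W$. So $F_T$ has a $W$-computable name and exactly $m$ local maxima, none of which is $W$-computable. In particular, none is computable from $Z$ and this name. The proposition is proved.

*Comment.* For every $W$-computable ordinal $\alpha$, some $W$-computable tree has a unique path, and this path together with $W$ computes the $\alpha$-th Turing jump of $W$; see [10]. The same proof therefore shows that, when $X$ is not $\sigma$-compact and $W$ computes $Z_0$, the unique local maximum of a $W$-computable function can encode any of these jumps.
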